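# Consistency of nested and expected conditional risk measures: a counterexample and a short exchange proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Homem-de-Mello and Pagnoncelli (2015), which asserts that expected conditional risk measures (ECRMs) are consistent for multistage stochastic programs with finite support. The theorem cannot be proved as stated, because it is false: the inventory problem in the same paper is a counterexample. We give short proofs of what is true, assuming that the problems and their subproblems have optimal solutions and that the one-step risk measures are monotone and translation-invariant. Nested risk measures are consistent, by a single exchange of decisions on a subtree. On a finite scenario tree with $T$ stages, an ECRM is consistent if and only if its one-step measures for stages $2,\dots,T-1$ are conditional expectations up to additive constants. On such a tree, every ECRM has the weaker property that optimal plans remain optimal when the current decision is held fixed.

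**Keywords:** Stochastic programming; risk aversion; time consistency; expected conditional risk measures; scenario trees

## 1 Introduction

A multistage stochastic program produces a plan for every scenario. Once part of the uncertainty has been observed, the decision maker may solve the remaining problem again, and one would like the original plan to survive that test. For expected costs this is the principle of optimality of Bellman (1957). Under risk aversion, the outcome depends on how risk is accumulated over time.

The best understood construction nests one-step risk measures (Ruszczyński, 2010). Optimal policies are then usually studied through dynamic programming equations, obtained by interchanging minimization and risk (Shapiro, 2017; Pichler et al., 2019). Without strict monotonicity, some optimal policies may still fail the test (Shapiro and Ugurlu, 2016). Homem-de-Mello and Pagnoncelli (2015), henceforth HP, ask only that *some* optimal policy pass it. They call a risk measure consistent if this happens in every instance.

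HP state two consistency theorems. Their Theorem 4.1 concerns nested measures. Their main result, Theorem 5.1, concerns ECRMs, which add up the expected one-step conditional risks of the stage costs. These measures extend the multi-period Conditional Value-at-Risk (CVaR) of Pflug and Ruszczyński (2005); see also the separable expected conditional functionals of Pflug and Römisch (2007). ECRMs have since been used in facility location and reinforcement learning (Yu and Shen, 2021, 2022), and Yu and Shen (2022) quote HP's theorem as established. All our references to HP are to the preprint of February 4, 2015; we have not compared it with the journal version.

Our aim was a simpler proof of HP's Theorem 5.1. That aim cannot be met, since the statement fails already for three stages, four scenarios and the CVaR. We are not aware of an earlier report of this. In its place we prove a necessary and sufficient condition for an ECRM to be consistent on a finite tree, and a weaker property that holds for all ECRMs on such trees. We also prove HP's Theorem 4.1 in full, under the existence of optimal solutions that HP assume tacitly.

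The positive results come from replacing a policy on one subtree. This is the classical argument for Bellman's principle, and we claim no novelty for it. Because HP's definition examines one history at a time, the argument needs no interchange theorem, dynamic programming equations or measurable selection.

Section 2 sets up the definitions and the exchange step, and Section 3 gives the counterexample. Sections 4 and 5 treat nested measures and ECRMs, respectively. Section 6 concludes.

## 2 Consistency

We use HP's model, written node by node. A *node* $n$ at stage $t\in\{1,\dots,T\}$ is a realization $(\hat\xi_1,\dots,\hat\xi_t)$ of the data. The root $r$ is the only node at stage 1, and the nodes at stage $T$ are *terminal*. We write $C(n)$ for the set of children of $n$. The *subtree* of $n$ consists of $n$ and its descendants.

A policy $x$ assigns a decision $x_n$ to each node and incurs there the cost $Z_n(x)=f_t(x_n,\hat\xi_t)$. It is feasible if each $x_n$ lies in a prescribed set that depends on $n$ and on the decisions at the ancestors of $n$. The problem is

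$$
\min\{\mathbb F(x): x \text{ feasible}\}, \tag{$\mathcal P$}
$$

where $\mathbb F(x)$ is the multi-period risk of the costs of $x$.

Each non-terminal node $n$ carries a one-step risk measure $\rho_n$, which assigns a real number to a cost vector indexed by $C(n)$. For $n$ at stage $t-1$, this is HP's $\rho_t^{\xi_{[t-1]}}$ evaluated at that history. Throughout, $\rho_n$ is assumed to be *monotone* and *translation-invariant*:

$$
z\le z'\ \Rightarrow\ \rho_n(z)\le\rho_n(z'),\qquad \rho_n(z+c)=\rho_n(z)+c\quad(c\in\mathbb R).
$$

For both classes of measures below, we specify the objective $G_n$ of the problem faced at $n$. It omits the costs already paid, which are constants, and it satisfies $G_r=\mathbb F$.

**Nested measures.** Here $G_n=Z_n$ at terminal nodes, and otherwise

$$
G_n=Z_n+\rho_n\big((G_k)_{k\in C(n)}\big). \tag{2.1}
$$

By translation invariance, $G_r$ is the composition of the one-step measures applied to the total cost. At a general node, $G_n$ is the objective minimized in HP's equation (4.5).

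**ECRMs.** Here the tree is finite and node $n$ has probability $p_n>0$. Write $Z_{C(k)}$ for the vector of costs at the children of $k$, and set

$$
G_n=Z_n+R_n,\qquad R_n=\sum_{k}\frac{p_k}{p_n}\,\rho_k\big(Z_{C(k)}\big), \tag{2.2}
$$

where $k$ ranges over the non-terminal nodes in the subtree of $n$. Then $G_r$ is HP's definition (5.1). By translation invariance and the tower property, $G_n$ is the objective minimized in their equation (5.7).

An *$n$-variant* of a feasible policy $x$ is a feasible policy that agrees with $x$ outside the subtree of $n$. Constraints look only backwards along a path, so any feasible way of continuing from $n$ gives an $n$-variant. HP's subproblem at $n$, given the earlier decisions of $x$, is therefore

$$
\min\{G_n(y): y\text{ is an $n$-variant of }x\}. \tag{$\mathcal P_n$}
$$

**Definition 2.1** (HP, Definitions 2.2 and 2.3). *The inherited optimality property (IOP) holds at a node $n\neq r$ if some optimal solution of $(\mathcal P)$ minimizes $G_n$ among its own $n$-variants. The measure $\mathbb F$ is consistent if the IOP holds at every such node of every instance.*

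We call $\mathbb F$ *consistent on a given tree* if this holds for all instances with that tree and its probabilities.

**Remark 1.** We consider only instances in which $(\mathcal P)$ and the subproblems $(\mathcal P_n)$ have optimal solutions. HP assume this tacitly, and it cannot be dropped. For example, take $T=2$, $\rho_r=\max$ and two terminal nodes, with cost $1$ at the first and a cost chosen from $(0,1)$ at the second. Every feasible policy is optimal, but the second subproblem has no solution. Our counterexamples satisfy the assumption.

**Remark 2.** For nested measures the tree need not be finite. As in HP, conditional risks are then defined realization by realization, on linear spaces of measurable functions that we take to contain the bounded ones. Policies must be measurable and have well-defined risks. Replacing a policy below $n$ by a solution of $(\mathcal P_n)$ preserves these requirements. Indeed, the histories through $n$ form a Borel set, and at each earlier stage the function $k\mapsto G_k$ changes at one point at most.

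**Lemma 2.2** (Exchange). *The IOP holds at $n$ if, for every feasible $x$ and every $n$-variant $y$ of $x$,*

$$
G_n(y)\le G_n(x)\ \Longrightarrow\ \mathbb F(y)\le\mathbb F(x). \tag{2.3}
$$

**Proof:** Let $x$ solve $(\mathcal P)$, and let $y$ minimize $G_n$ among the $n$-variants of $x$. By (2.3), $y$ also solves $(\mathcal P)$. Since $x$ and $y$ have the same $n$-variants, $y$ is the required solution. □

## 3 The inventory problem revisited

### 3.1 Formulation

We take the data of HP's Section 3.2. A seller produces $w$ units at unit cost 2, and can sell at price 3 in stage 2 and at price 10 in stage 3. The stage-2 demand is 5 or 10. The stage-3 demand is 3 or 7 after demand 5, and 1 or 12 after demand 10. Each branch has conditional probability $1/2$.

Let $a$ and $b$ be the stage-2 sales under demands 5 and 10. Let $(u_1,u_2)$ and $(v_1,v_2)$ be the corresponding stage-3 sales. All variables are nonnegative, and

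$$
a\le5,\quad b\le10,\quad u_1\le3,\quad u_2\le7,\quad v_1\le1,\quad v_2\le12,
$$

$$
a+u_i\le w,\qquad b+v_i\le w\qquad(i=1,2).
$$

At every non-terminal node we use $\rho=\mathrm{CVaR}_{0.3}$, where (Rockafellar and Uryasev, 2002)

$$
\mathrm{CVaR}_\alpha(X)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac{\mathbb E[(X-\eta)_+]}{1-\alpha}\Big\},\qquad 0\le\alpha<1. \tag{3.1}
$$

For two equally likely outcomes, this puts weight $5/7$ on the larger and $2/7$ on the smaller. Equivalently,

$$
\rho(z_1,z_2)=\max_{2/7\le\lambda\le5/7}\{\lambda z_1+(1-\lambda)z_2\}. \tag{3.2}
$$

This measure is monotone and translation-invariant, so the hypotheses of HP's Theorem 5.1 hold. The ECRM objective is

$$
\mathbb F=2w+\rho(-3a,-3b)+\tfrac12\rho(-10u_1,-10u_2)+\tfrac12\rho(-10v_1,-10v_2).
$$

### 3.2 Failure of inherited optimality

**Proposition 3.1.** *This instance has a unique optimal policy, and the IOP fails at the stage-2 node with demand 10. Hence HP's Theorem 5.1 is false.*

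**Proof:** Apply (3.2) with $\lambda=11/21$ to the first risk term and with $\lambda=5/7$ to the other two. For every feasible policy,

$$
\begin{aligned}
7\,\mathbb F&\ge 14w-11a-10b-25u_1-10u_2-25v_1-10v_2\\
&=4(w-a-u_2)+10(w-b-v_2)-7a-25u_1-6u_2-25v_1\\
&\ge-35-75-42-25=-177.
\end{aligned}
$$

Equality in the last line forces $a=5$, $u_1=3$, $u_2=7$, $v_1=1$, $w=12$ and $b+v_2=12$. Equality in the first line forces $a=b$, since $11/21$ lies strictly between $2/7$ and $5/7$. The only candidate for equality is thus

$$
w=12,\qquad a=b=5,\qquad (u_1,u_2)=(3,7),\qquad (v_1,v_2)=(1,7). \tag{3.3}
$$

This policy is feasible and attains $-177/7$, so it is the unique optimum.

At the node with demand 10, the subproblem minimizes $-3b+\rho(-10v_1,-10v_2)$ with $w=12$. The inherited choice $(b,v_1,v_2)=(5,1,7)$ has value $-295/7$. The feasible choice $(10,1,2)$ has the smaller value $-300/7$. □

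Policy (3.3) and this comparison of subproblem values both appear in HP, who use them to show that the CVaR of the *total* cost is inconsistent. What we add is that the same policy is the unique optimum for the ECRM.

### 3.3 Discussion of the original argument

The inner objective in HP's equation (5.6) contains an average over sibling nodes. It therefore couples their decisions, and it cannot in general be minimized for all realizations at once. The display preceding their inequality (5.10) assumes that it can.

For $T=3$ and $t=2$, inequality (5.10) compares policies by their expected stage-2 cost plus their expected conditional stage-3 risk. The policy in question, however, was optimized with the *risk* of the stage-2 cost in place of its expectation. In the example, the change made at demand 10 lowers the former criterion by $5/14$, so (5.10) is false.

## 4 Nested risk measures

The following is HP's Theorem 4.1, with the conventions of Remarks 1 and 2. Finite support is not required.

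**Theorem 4.1.** *A nested risk measure built from monotone, translation-invariant one-step measures is consistent.*

**Proof:** Let $y$ be an $n$-variant of $x$ with $G_n(y)\le G_n(x)$, and let $m$ be the parent of $n$. The two policies have the same cost at $m$ and the same value of $G_k$ at every other child $k$ of $m$. By (2.1) and monotonicity, $G_m(y)\le G_m(x)$. Since $y$ is also an $m$-variant of $x$, we can repeat this step up to the root. This gives (2.3), and Lemma 2.2 applies. □

The policy supplied by this proof may differ from the optimal policy with which one starts. This agrees with the example of Shapiro and Ugurlu (2016), in which some optimal policies are not optimal for a subproblem.

## 5 Expected conditional risk measures

In this section the tree is finite and $\mathbb F$ is given by (2.2). For a child $n$ of $m$, let $q_n=p_n/p_m$, and let $e_n$ be the corresponding unit vector in $\mathbb R^{C(m)}$.

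### 5.1 The effect of an exchange

Let $y$ be an $n$-variant of $x$, and let $m$ be the parent of $n$. Write $\Delta$ for the change in a quantity when $x$ is replaced by $y$, and put $z=Z_{C(m)}(x)$. In the sum defining $\mathbb F$, only the term of $m$ and the terms in the subtree of $n$ can change. Hence

$$
\Delta\mathbb F=p_m\big[\rho_m(z+e_n\,\Delta Z_n)-\rho_m(z)\big]+p_n\,\Delta R_n,
\qquad
\Delta G_n=\Delta Z_n+\Delta R_n. \tag{5.1}
$$

Both problems see the future through $R_n$. The original problem sees the current cost through $\rho_m$, whereas the subproblem takes it at face value. This discrepancy disappears when the current cost is fixed.

**Theorem 5.1.** *Consider any ECRM on a finite tree. Every optimal solution $x$ of $(\mathcal P)$ minimizes $G_n$ among its $n$-variants with the same cost at $n$, for every node $n\ne r$. In particular, $x$ remains optimal at $n$ when the decision $x_n$ is held fixed and all later decisions are reconsidered.*

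**Proof:** If $\Delta Z_n=0$, then (5.1) gives $p_n\,\Delta G_n=\Delta\mathbb F\ge0$. □

The idea of separating the current cost from the future risk is not ours. We recall it from the order-based notion of time consistency in Kovacevic and Pflug (2009).

The theorem recovers HP's conclusion for models in which decisions affect costs only with a delay.

**Corollary 5.2.** *Suppose that, at each node of stages $2,\dots,T-1$, the node and the earlier decisions determine the cost, whichever feasible decision is taken there. Then the IOP holds at every node $n\neq r$, for every ECRM on the finite tree.*

**Proof:** At stages $2,\dots,T-1$, every $n$-variant has $\Delta Z_n=0$, so Theorem 5.1 applies. At a terminal node $R_n=0$, so (5.1) and monotonicity give (2.3). □

### 5.2 Characterization of consistency

We now give the exact replacement for HP's Theorem 5.1.

**Theorem 5.3.** *An ECRM with monotone, translation-invariant one-step measures is consistent on a given finite tree if and only if*

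$$
\rho_m(z)=\rho_m(0)+\sum_{n\in C(m)}q_nz_n\qquad\text{for all }z\in\mathbb R^{C(m)} \tag{5.2}
$$

*at every node $m$ of stage at most $T-2$. If (5.2) fails, the IOP fails in an instance with linear costs, linear constraints and a single free scalar decision.*

**Proof:** Suppose (5.2) holds. By (2.2), at every non-terminal node $m$,

$$
G_m=Z_m+\rho_m(Z_{C(m)})+\sum_{n\in C(m)}q_nR_n .
$$

The right-hand side equals $Z_m+\rho_m\big((G_n)_{n\in C(m)}\big)$. At stages up to $T-2$ this follows from (5.2), and at stage $T-1$ from $R_n=0$. Thus the functions $G_m$ satisfy (2.1), and Theorem 4.1 gives consistency.

Conversely, suppose $\mathbb F$ is consistent on the tree. Fix a node $m$ of stage at most $T-2$, a child $n$ of $m$, a vector $z\in\mathbb R^{C(m)}$ and a number $h>0$. Put

$$
\delta=\frac{\rho_m(z+he_n)-\rho_m(z)}{q_nh}.
$$

It suffices to show that $\delta=1$ always, since (5.2) then follows by changing one coordinate at a time. Suppose $\delta\ne1$, and choose $c$ strictly between $\delta$ and $1$.

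Consider the instance in which each decision is a scalar equal to its own cost, with constraints

$$
\begin{aligned}
&z_n\le x_n\le z_n+h,\\
&x_k=z_k &&\text{at the siblings $k$ of $n$},\\
&x_k=-c\,(x_n-z_n) &&\text{at the children $k$ of $n$},\\
&x_k=0 &&\text{at all other nodes}.
\end{aligned}
$$

The feasible policies form a segment $x^\theta$, where $\theta=x_n-z_n\in[0,h]$, and all are $n$-variants of one another. Monotone, translation-invariant functions are 1-Lipschitz in the maximum norm, so all the minima in Remark 1 are attained.

Translation invariance of $\rho_n$ gives $R_n(x^\theta)=R_n(x^0)-c\theta$. By (5.1),

$$
G_n(x^\theta)-G_n(x^0)=(1-c)\theta,\qquad
\mathbb F(x^h)-\mathbb F(x^0)=p_nh(\delta-c).
$$

If $\delta<c<1$, the only solution of the subproblem is $x^0$, but $\mathbb F(x^h)<\mathbb F(x^0)$. If $1<c<\delta$, its only solution is $x^h$, but $\mathbb F(x^0)<\mathbb F(x^h)$. In either case no optimal policy solves the subproblem at $n$, a contradiction. □

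Thus an ECRM is consistent on a finite tree only when it coincides with the nested measure built from the same one-step measures. Risk aversion is permitted in the last stage alone, and for $T=2$ there is no restriction.

A related rigidity result is due to Shapiro (2012), who shows that compositions of law-invariant coherent risk measures remain law invariant only for the expectation and the maximum. Theorem 5.3 concerns a different property and uses neither law invariance nor convexity.

### 5.3 The $\mathbb E$-CVaR case

HP write $\mathbb E$-CVaR for the ECRM that applies $\mathrm{CVaR}_{\alpha_t}$ to the stage-$t$ cost, with $0\le\alpha_t<1$.

**Corollary 5.4.** *On a finite tree in which every non-terminal node has at least two children, $\mathbb E$-CVaR is consistent if and only if $\alpha_2=\dots=\alpha_{T-1}=0$.*

**Proof:** $\mathrm{CVaR}_0$ is the expectation, so it satisfies (5.2). If $\alpha>0$, then (3.1) and $0<q_n<1$ give

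$$
\mathrm{CVaR}_\alpha(e_n)-\mathrm{CVaR}_\alpha(0)=\min\{1,\,q_n/(1-\alpha)\}>q_n,
$$

so (5.2) fails. Apply Theorem 5.3. □

HP's risk-neutral reformulation of $\mathbb E$-CVaR does not depend on their consistency theorem. That reformulation is itself covered by Theorem 4.1, but its subproblem at $n$ is not $(\mathcal P_n)$. It charges $(Z_n-\eta_t)_+/(1-\alpha_t)$ in place of $Z_n$, with the threshold $\eta_t$ inherited from the parent. HP's Section 3.4 explicitly excludes inheriting such auxiliary variables.

Our results also do not contradict Theorem 1 of Yu and Shen (2022). Their stage-$t$ functional keeps an average over sibling nodes, so it differs from the objective $G_n$ at an observed node.

## 6 Conclusions

One exchange on a subtree proves the consistency of nested risk measures. For an ECRM on a finite tree, the same exchange shows that the original problem and the subproblem agree about future risk but may disagree about the current cost. Optimal plans therefore survive when the current decision is fixed. When that decision may be reconsidered, as HP's definition allows, consistency requires risk neutrality at stages $2,\dots,T-1$.
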